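# Homogenization of optimal control problems across curved interfaces in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plane is divided into regions by fixed $C^1$ curves, and each region is filled with its own stationary ergodic controllable medium, oscillating at scale $\varepsilon$. The dynamics are only upper semicontinuous, so chessboards are allowed. We prove that the minimal time function converges almost surely to a deterministic limit if the interfaces are smooth and curved near almost every point. The limit involves an effective speed along the interfaces, which the effective Hamiltonians of the regions do not determine. Convergence in probability to a deterministic limit holds for all media if and only if arclength on the interfaces satisfies a Fourier decay condition. Under this condition, almost everywhere continuous media with a common period lattice homogenize for every translate. The proof traps the minimal time between two linear averages along the interface and then uses Bourgain's circular maximal theorem. Almost sure convergence can fail across a straight segment. In dimension $n\ge4$, even convergence in law can fail across a sphere. Dimension three is left open.

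**Key words.** homogenization, optimal control, Hamilton-Jacobi-Bellman equations, multi-domains, random media, circular maximal theorem

**AMS subject classifications.** 35B27, 49L25, 37A30, 60K35

## 1 Introduction

This paper concerns control systems with discontinuities at two scales. The state space is a multi-domain, made of open sets $\Omega_i$ separated by a fixed set of curves $\Gamma$. Each $\Omega_i$ carries a fine structure, which may itself be discontinuous:
$$\dot X(s)\in\Phi_i\big(X(s)/\varepsilon\big)\qquad\text{when }X(s)\in\Omega_i .$$
A polycrystal is an example, and so is a disc cut out of one chessboard and placed in another. We look for the limit of the value functions as $\varepsilon\to0$.

Such piecewise-periodic problems were treated numerically by Oberman, Takei and Vladimirsky [21]. Forcadel and Rao [14], who solved a singular perturbation problem on a single periodic chessboard, pointed out that no general theory covers them. We give such a theory in the plane, for periodic and for random media.

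Homogenization of a single medium is well understood. See [19] for the periodic case, [5, 7, 14] for discontinuous cells, and [6, 22, 24] for stationary ergodic media. Flat interfaces and localized defects produce effective junction conditions, or flux limiters [16]. This is proved in [1, 2, 3, 15], under periodicity along the interface when it has positive dimension. The closest random results known to us concern a one-dimensional junction [12] and first-passage percolation with independent weights in two half-planes [4]. For elliptic equations with periodic boundary data, the role of curvature and of irrational normals appears in [13, 26].

These results do not cover a fixed curved interface. The dilated curve $\Gamma/\varepsilon$ is invariant under no translation, so the subadditive ergodic theorem does not apply to it. As $\varepsilon$ varies, it also sweeps across the medium, and it may meet atypical regions. Optimal trajectories can follow it for a positive time, so these regions matter.

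Our main step is a deterministic estimate, Proposition 3.2. It bounds the travel time along any almost flat interface, from above and from below, by integrals of two observables with nearly the same mean. The problem then becomes one about linear ergodic averages over dilated curves. For spheres and circles, these averages were studied by Jones [17] and Lacey [18].

### 1.1 Setting of the problem

We make the following assumption on the multi-domain.

**(H1)** $\mathbb R^2$ is the disjoint union of finitely many open sets $\Omega_i$ and of a set $\Gamma$. The set $\Gamma$ is a locally finite union of compact embedded $C^1$ arcs which meet only at their endpoints. The two sides of each arc lie in different sets $\Omega_i$.

Points of $\Gamma$ other than these endpoints are called *regular*.

Let $(\tau_y)_{y\in\mathbb R^2}$ be a jointly measurable, measure preserving, ergodic action on a probability space $(\mathcal X,\mathcal F,\mathbb P)$. The media satisfy the following, for some $0<\alpha\le\beta$.

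**(H2)** The sets $\Phi_i(\omega)\subset\mathbb R^2$ are compact, convex and measurable in $\omega$. Each map $y\mapsto\Phi_i(\tau_y\omega)$ is upper semicontinuous, and
$$\overline B(0,1/\beta)\subset\Phi_i(\omega)\subset\overline B(0,1/\alpha).$$

Periodic media correspond to a torus $\mathcal X$ on which $\tau$ acts by translation. Media with different period lattices, quasi-periodic media and random chessboards also fit. No independence between the media is assumed.

As in [14], the dynamics on $\Gamma$ are defined by Filippov regularization:
$$\Phi^\varepsilon(x):=\operatorname{co}\bigcup_{i:\ x\in\overline\Omega_i}\Phi_i(\tau_{x/\varepsilon}\omega).$$
Let $d^\varepsilon(x,x')$ be the minimal time needed to go from $x$ to $x'$ with $\dot X\in\Phi^\varepsilon(X)$. Mayer's problem with horizon $T$ and continuous final cost $\varphi$ has the value function
$$v^\varepsilon(t,x)=\min\{\varphi(x'):\ d^\varepsilon(x,x')\le T-t\}.\tag{1.1}$$

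Two problems at scale $\varepsilon=1$ serve as cell problems. We write $d_i$ for the minimal time when medium $i$ fills the plane. For a unit vector $e$, we write $D^e_{ij}$ for the minimal time when medium $i$ lies to the left of the oriented line $\mathbb Re$ and medium $j$ lies to its right.

### 1.2 Main results

**Theorem 1.1 (Definition of the effective metric).** *Assume (H2). The limits*
$$\bar\sigma_i(v):=\lim_{T\to\infty}\frac{\mathbb E\,d_i(0,Tv)}T,\qquad \mu_{ij}(e):=\lim_{T\to\infty}\frac{\mathbb E\,D^e_{ij}(0,Te)}T$$
*exist. The function $\mu_{ij}$ is continuous on the unit circle, and $\alpha\le\mu_{ij}\le\min(\bar\sigma_i,\bar\sigma_j)$ there.*

Define the effective metric $\bar\sigma(x,v)$ as follows.

- If $x\in\Omega_i$, it is $\bar\sigma_i(v)$.
- If $x$ is regular and $v\ne0$ is tangent to $\Gamma$, it is $|v|\,\mu_{ij}(v/|v|)$, where $\Omega_i$ is on the left of $v$ and $\Omega_j$ is on its right.
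- If $v=0$, it is $0$.

These pairs $(x,v)$ are called *admissible*. For every absolutely continuous curve $\xi$, the pair $(\xi,\dot\xi)$ is admissible almost everywhere. We set
$$\bar d(x,x'):=\inf\Big\{\int_0^1\bar\sigma(\xi,\dot\xi)\,dt:\ \xi\text{ Lipschitz},\ \xi(0)=x,\ \xi(1)=x'\Big\}.$$

We use two conditions on the interfaces.

**(C)** Almost every point of $\Gamma$, with respect to arclength, has a neighborhood in which $\Gamma$ is $C^\infty$ with nonzero curvature.

**(E)** For every compact arc $I\subset\Gamma$ and every $\zeta\in\mathbb R^2\setminus\{0\}$, $\ \int_Ie^{\mathrm iR\zeta\cdot x}\,d\mathcal H^1(x)\to0$ as $R\to\infty$.

By the Riemann-Lebesgue lemma, (E) holds if no tangent direction is taken on a set of positive length.

**Theorem 1.2 (Convergence result).** *Assume (H1)-(H2).*

*(i) If (C) holds, then $d^\varepsilon\to\bar d$ locally uniformly, almost surely.*

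*(ii) If (E) holds, or if the action is mixing, then $d^\varepsilon\to\bar d$ locally uniformly in probability.*

*(iii) Let $\mathcal X$ be the quotient of $\mathbb R^2$ by a lattice, and let each $\Phi_i$ be continuous at almost every point. If (E) holds, then $d^\varepsilon\to\bar d$ locally uniformly for every $\omega$.*

*In each case $v^\varepsilon$ converges in the same sense to the function given by (1.1) with $\bar d$.*

**Example.** Let medium 1 be the chessboard with speed $1$ on the closed black squares and a small speed on the white ones. Let medium 2 be the same board with the colors exchanged. Both have the same effective norm, whose unit ball is a regular octagon inscribed in the unit circle [5]. On an interface, however, speed $1$ is available everywhere, so $\mu_{12}\equiv1$. By (iii), a circle separating these media survives in the limit as a fast lane, although the effective Hamiltonian is the same on both sides. Gluing the effective Hamiltonians of the regions therefore gives the wrong limit.

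The convergence extends to running costs, for instance to $H_i=\frac12|p|^2+V_i$ with bounded upper semicontinuous potentials. Assume the following.

**(H3)** $H_i(\omega,p)$ is measurable in $\omega$, upper semicontinuous along orbits, convex in $p$ and minimal at $p=0$. Moreover, $C^{-1}|p|^q-C\le H_i\le C(|p|^q+1)$ for some $q>1$.

Let $L^\varepsilon(x,\cdot)$ be the Legendre transform of $\max_{i:\,x\in\overline\Omega_i}H_i(\tau_{x/\varepsilon}\omega,\cdot)$. For a Lipschitz function $\varphi$, set
$$u^\varepsilon(t,x):=\inf\Big\{\varphi(\xi(0))+\int_0^tL^\varepsilon(\xi,\dot\xi)\,ds:\ \xi(t)=x\Big\},\tag{1.2}$$
the infimum being over absolutely continuous curves.

After an invariant null set is discarded, $c_i:=\sup_yH_i(\tau_y\omega,0)$ is constant. Put $c(x):=\max\{c_i:x\in\overline\Omega_i\}$. Let $\Phi_{i,\lambda}$ be the polar set of $\{p:H_i\le\lambda\}$ if $\lambda>c_i$, and the unit disc otherwise. These media satisfy (H2). Denote their effective metric by $\bar\sigma_\lambda$.

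**Corollary 1.3.** *Assume (H1) and (H3). Let $\bar u$ be given by (1.2) with the Lagrangian*
$$\bar L(x,v):=\sup\{\bar\sigma_\lambda(x,v)-\lambda:\ \lambda\in\mathbb Q,\ \lambda>c(x)\}.$$
*Then $u^\varepsilon\to\bar u$ locally uniformly. The convergence is almost sure under (C). It holds in probability under (E), or if the action is mixing.*

The last result shows that neither the geometric conditions nor the restriction on the dimension can be dropped. All the media in it are symmetric ($\Phi_i=-\Phi_i$) and uniformly Lipschitz continuous along orbits.

**Theorem 1.4 (Sharpness).**

*(i) Assume (H1). If (E) fails, there are periodic media satisfying (H2) for which $d^\varepsilon$ has no deterministic limit in probability.*

*(ii) Assume (H1). If $\Gamma$ contains a segment whose line misses the origin, there are mixing media satisfying (H2) for which $d^\varepsilon$ almost surely does not converge.*

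*(iii) Let $n\ge4$, and divide $\mathbb R^n$ into the unit ball and its exterior. There are mixing media satisfying (H2) in $\mathbb R^n$, and two points $x,x'$, such that $d^\varepsilon(x,x')$ does not converge in law.*

In particular, if the arcs of $\Gamma$ are analytic, then all media homogenize almost surely to a deterministic limit if and only if no arc is straight.

We do not know whether the analogue of Theorem 1.2(i) holds for the ball in $\mathbb R^3$. We identify the limits as value functions, and do not study uniqueness for the corresponding junction equations.

Section 2 collects facts about minimal times. Section 3 contains the main estimate and the proof of Theorem 1.1. Section 4 treats linear averages along $\Gamma$. The convergence results are proved in Section 5, and the counterexamples are built in Section 6.

## 2 Preliminary results

An *integrand* is a lower semicontinuous function $\sigma(y,v)$, convex and positively homogeneous in $v$, with $\alpha|v|\le\sigma\le\beta|v|$. The *cost* of a Lipschitz curve $\xi$ is $\int\sigma(\xi,\dot\xi)$. The *distance* from $y$ to $y'$ is the least cost of a curve joining them. It need not be symmetric. Each minimal time above is the distance associated with the gauge of its velocity set, and this gauge is an integrand.

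**Lemma 2.1.** *(a) Minimizers from $y$ to $y'$ exist. They have length at most $(\beta/\alpha)|y-y'|$, and they are injective when parametrized by arclength.*

*(b) If integrands converge monotonically to an integrand, their distances converge locally uniformly.*

*Proof.* Comparison with the segment bounds the length. The cost is lower semicontinuous under uniform convergence of equi-Lipschitz curves, which gives existence. A loop has positive cost, which gives injectivity.

For a decreasing family, use dominated convergence on a minimizer of the limit problem. For an increasing family, take a uniform limit of minimizers, apply lower semicontinuity to each fixed integrand, and then use monotone convergence. The convergence is locally uniform because the distances are equi-Lipschitz. ∎

By (a), the distance between nearby points depends only on the integrand near them. We call this property *locality*, and set $\kappa:=2\beta/\alpha$.

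An *observable* is a bounded $\mathcal F$-measurable function on $\mathcal X$. The infima over curves and suprema over real parameters used below are measurable for the completion of $\mathcal F$, by the measurable projection theorem. When needed, we replace such a function by an $\mathcal F$-measurable majorant with the same expectation. Likewise, we replace an event by a subset in $\mathcal F$ with the same probability.

The next lemma is standard in stochastic homogenization (see [6]). We recall its proof, which needs no continuity of the medium.

**Lemma 2.2.** *The limit $\bar\sigma_i$ exists and is convex and positively homogeneous. Almost surely,*
$$\sup_{|y|,|y'|\le R}|d_i(y,y')-\bar\sigma_i(y'-y)|=o(R)\qquad\text{as }R\to\infty.\tag{2.1}$$

*Proof.* By Kingman's theorem, $d_i(0,Tv)/T$ converges almost surely for each rational $v$. Since $|d_i(y,y+Tv)-d_i(0,Tv)|\le2\beta|y|$, the limit is invariant under the whole action, hence constant. The Lipschitz bound then gives $d_i(0,y)-\bar\sigma_i(y)=o(|y|)$ almost surely.

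Let $0<\eta<1$. By Egorov's theorem, this convergence is uniform on an event $E$ with $\mathbb P(E)>1-\eta^2/4$. Apply Wiener's ergodic theorem on $B(0,2R)$. Almost surely, for large $R$, every $y\in B(0,R)$ is within $\eta R$ of a point $z$ with $\tau_z\omega\in E$. Replacing $y$ by $z$ and letting $\eta\to0$ gives (2.1). Convexity follows from the triangle inequality. ∎

## 3 The cell problem

Fix two media, labelled 1 and 2, and choose coordinates in which $e=(1,0)$. Let $\sigma_1(\omega,\cdot)$, $\sigma_2(\omega,\cdot)$ and $\sigma_*(\omega,\cdot)$ be the gauges of $\Phi_1$, $\Phi_2$ and $\operatorname{co}(\Phi_1\cup\Phi_2)$. Thus $\sigma_*\le\min(\sigma_1,\sigma_2)$. At a point $y$, these functions are evaluated at $\tau_y\omega$.

For $f\in C^1(\mathbb R)$, set $Y(s):=(s,f(s))$. Let $D_f$ be the distance for the integrand equal to $\sigma_1$ above the graph of $f$, to $\sigma_2$ below it, and to $\sigma_*$ on it. In particular, $D_0=D^e_{12}$.

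**Lemma 3.1.** *The limit $m(\omega):=\lim_{T\to\infty}D_0(0,Te)/T$ exists almost surely, and $\alpha\le m\le\min(\bar\sigma_1(e),\bar\sigma_2(e))$.*

*Proof.* Existence follows from Kingman's theorem for the flow $\tau_{te}$.

For the upper bound, fix $\eta>0$. Go from $0$ to $(0,\eta T)$, then to $(T,\eta T)$, then to $Te$. Split the middle part into $N>\kappa/\eta$ equal steps. By locality, $D_0=d_1$ for each step. So (2.1) gives $m\le\bar\sigma_1(e)+2\beta\eta$. The same argument applies to medium 2. ∎

The flow $\tau_{te}$ need not be ergodic, so $m$ may be random. We put $\mu:=\mathbb Em=\mu_{12}(e)$.

### 3.1 Approximating problems

Since the media are discontinuous, a small change of $f$ can change $D_f$ by a large amount. We therefore thicken the interface in two ways. For $\rho>0$, keep the integrand of $D_0$ except as follows.

- For $D_\rho^-$, use $\sigma_*$ in the whole strip $|y_2|\le\rho$.
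- For $D_\rho^+$, use $\beta|v|$ in the set $0<|y_2|<\rho$.

Both modified functions are integrands. By Lemma 2.1(b), for every $\omega$,
$$D_\rho^-\uparrow D_0\quad\text{and}\quad D_\rho^+\downarrow D_0\qquad\text{locally uniformly as }\rho\downarrow0.\tag{3.1}$$

**Proposition 3.2 (Reduction to linear averages).** *For every $\eta>0$ there are $\delta>0$, $K>0$ and observables $G^-,G^+$ with*
$$\mathbb EG^-\ge\mu-\eta,\qquad\mathbb EG^+\le\mu+\eta,$$
*such that for every $\omega$, every $f$ with $|f'|\le\delta$ and all $a<b$,*
$$\int_a^bG^-(\tau_{Y(s)}\omega)\,ds-K\ \le\ D_f(Y(a),Y(b))\ \le\ \int_a^bG^+(\tau_{Y(s)}\omega)\,ds+K.\tag{3.2}$$
*In the situation of Theorem 1.2(iii), $G^\pm$ can be taken Riemann integrable.*

*Proof.* It suffices to obtain the bounds on the means with $C\eta$ in place of $\eta$, where $C$ depends only on $\alpha$ and $\beta$. We assume $6\eta<\alpha$ and $\delta\le1$. The two inequalities are proved with separate choices of the parameters $T\ge1$ and $\rho$.

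**Step 1: Upper bound on one block.**
By Lemma 3.1 and (3.1), choose $T$ and then $\rho$ such that $\mathbb ED_\rho^+(0,Te)\le(\mu+\eta)T$. For a smooth compactly supported probability density $\psi$, set
$$\tilde\sigma(\omega,v):=\int\psi(y)\sigma_*(\tau_y\omega,v)\,dy,\qquad g(\omega):=\max_{|v|=1}|\sigma_*(\omega,v)-\tilde\sigma(\omega,v)|.$$
The action is continuous on $L^1(\mathbb P)$ and the gauges are equi-Lipschitz in $v$. So we can choose $\psi$ with $\mathbb Eg\le\eta$. For $|v|=1$, the function $\tilde\sigma$ is Lipschitz along orbits, uniformly in $\omega$.

Replace $\sigma_*$ by $\tilde\sigma$ on the axis in the integrand of $D^+_\rho$. The result is again an integrand. Let $\Delta(\omega)$ be its distance from $0$ to $Te$. A minimizer for $D_\rho^+$ is injective, so
$$\Delta\le D_\rho^+(0,Te)+\int_{|s|\le\kappa T}g(\tau_{se}\omega)\,ds .$$
Hence $\mathbb E\Delta\le(\mu+C\eta)T$.

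We claim that if $\delta$ is small, then for all $w\in\mathbb R$ and $|z|\le\delta$,
$$D_f(Y(w),Y(w+T))\le\Delta(\tau_{Y(w)+z}\omega)+\eta T+2\int_{|s-w|\le\kappa T+1}g(\tau_{Y(s)}\omega)\,ds.\tag{3.3}$$
Move the origin to $Y(w)+z$. The interface becomes the graph of a function $\tilde f$, with $|\tilde f'|\le\delta$ and $|\tilde f|\le(\kappa T+2)\delta$ on $[-\kappa T,\kappa T]$. On the strip $|y_1|\le\kappa T$, define
$$\Theta(y):=\big(y_1,\ y_2+\tilde f(y_1)(1-|y_2|/\rho)^+\big).$$
This map fixes the points with $|y_2|\ge\rho$ and sends the axis to the graph. As $\delta\to0$, it tends to the identity in $W^{1,\infty}$, uniformly in $f$. In particular it is injective for small $\delta$.

Let $\xi$ be a minimizer for $\Delta$. We compare the $D_f$-cost of $\Theta\circ\xi$ with the cost of $\xi$.

- Where $|\xi_2|\ge\rho$, the costs are equal.
- Where $0<|\xi_2|<\rho$, the new cost density is at most $(1+o(1))\beta|\dot\xi|$.
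- Where $\xi_2=0$, use $\sigma_*\le\tilde\sigma+g|v|$ and the uniform continuity of $\tilde\sigma$. Since $\Theta\circ\xi$ is injective, the term with $g$ contributes at most the last term of (3.3).

The errors $o(1)$ are uniform in $\omega$. The endpoints of $\Theta\circ\xi$ are within $2\delta$ of the required points. This proves (3.3).

**Step 2: Summing the blocks.**
For $w_0\in[a,a+T)$, add (3.3) over the blocks $[w_0+kT,w_0+(k+1)T]$ contained in $[a,b]$. The two remaining ends cost at most $4\beta T$. Now average over $w_0$ and over $z\in B(0,\delta)$. This gives the upper bound in (3.2), with
$$G^+(\omega):=\frac1{\pi\delta^2T}\int_{|z|\le\delta}\Delta(\tau_z\omega)\,dz+\eta+8\kappa g(\omega).$$

**Step 3: Good environments.**
We turn to the lower bound. We can choose $T$, then $\rho$, and an event $E$ with $\mathbb P(E)\ge1-\eta$ on which the following hold:

(a) $\alpha\le m\le\min(\bar\sigma_1(e),\bar\sigma_2(e))$;

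(b) $d_i(y,y')\ge\bar\sigma_i(y'-y)-\eta R$ for $i=1,2$, all $R\ge T$ and all $|y|,|y'|\le3R$;

(c) $D_\rho^-(se,s'e)\ge m\,(s'-s)-\eta T$ for $0\le s\le s'\le T$.

Indeed, (a) is Lemma 3.1 and (b) is Lemma 2.2. For (c), use $D_0(se,s'e)\ge D_0(0,s'e)-D_0(0,se)$, Lemma 3.1, and then (3.1). Note that (b) concerns all scales above $T$. This is what controls long excursions away from the interface.

**Step 4: Distributing the cost along the interface.**
Let $\xi$ be a minimizer from $Y(a)$ to $Y(b)$, and define its record
$$S(t):=\max\{s:\ Y(s)\in\xi([0,t])\}.$$
The function $S$ is nondecreasing and right-continuous. Let $Z$ be its range. For $s\in Z$, let $t(s)$ be the first time at which $S=s$. Then $\xi(t(s))=Y(s)$.

The set $Z$ is closed. Decreasing limits belong to it by right-continuity. If $s_k\in Z$ and $s_k\uparrow s$, then at time $\lim t(s_k)$ the curve is at $Y(s)$ and has made no contact beyond $s$. So $s\in Z$. Also $\min Z=a$ and $\max Z\ge b$.

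For $s\in Z$, let $F(s)$ be the cost of $\xi$ on $[0,t(s)]$. Extend $F$ affinely across the gaps of $Z$. Then $F$ is nondecreasing, and
$$F(b)-F(a)\le D_f(Y(a),Y(b)).\tag{3.4}$$

Let $(s_-,s_+)$ be a gap. All contacts before time $t(s_+)$ have parameter at most $s_-$. So there is a last such contact. It occurs at a time at least $t(s_-)$, at a point $Y(s_0)$ with $s_0\le s_-$. From there until time $t(s_+)$, the curve stays in one medium $i$. Therefore
$$F(s_+)-F(s_-)\ge d_i(Y(s_0),Y(s_+)).\tag{3.5}$$

**Step 5: Lower bound on a good window.**
Let $w\in[a,b-T]$ and $|z|\le\delta$. Suppose that $\omega':=\tau_{Y(w)+z}\omega\in E$, and write $m'=m(\omega')$. We claim that, for small $\delta$,
$$F(w+T)-F(w)\ge(m'-6\eta)T.\tag{3.6}$$

First let $(s_-,s_+)$ be a gap which meets $[w,w+T]$. Put $R=T+s_+-s_0$. Both $Y(s_0)$ and $Y(s_+)$ lie within $3R$ of $Y(w)+z$. If $\beta\delta\le\eta$, then (3.5), (b) and (a) give
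$$F(s_+)-F(s_-)\ge(m'-2\eta)(s_+-s_0)-\eta T\ge(m'-2\eta)(s_+-s_-)-\eta T .$$
Since $F$ is affine on the gap, its increment on any subinterval $J$ of the gap is at least
$$(m'-2\eta)|J|-\eta T.\tag{3.7}$$
If $Z$ misses $[w,w+T]$, this already proves (3.6).

Otherwise, let $s'\le s''$ be the first and last points of $Z$ in $[w,w+T]$. Move the origin to $Y(w)+z$. For small $\delta$, the part of the graph with $|y_1|\le(\kappa+2)T$ lies in the strip $|y_2|\le\rho$. In that range of $y_1$, the integrand of $D_f$ dominates that of $D_\rho^-$. Locality and (c) then give, after decreasing $\delta$ once more,
$$F(s'')-F(s')\ge D_f(Y(s'),Y(s''))\ge m'(s''-s')-2\eta T.$$
Adding (3.7) for $[w,s']$ and for $[s'',w+T]$ proves (3.6).

**Step 6: Conclusion.**
Since $F$ is nondecreasing,
$$\int_a^{b-T}\big(F(w+T)-F(w)\big)\,dw\le T\big(F(b)-F(a)\big).$$
Combine this with (3.4) and (3.6), and average over $z$. We obtain the lower bound in (3.2), with
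$$G^-(\omega):=\frac1{\pi\delta^2}\int_{|z|\le\delta}\big[(m-6\eta)\mathbf 1_E\big](\tau_z\omega)\,dz .$$
Its mean is at least $\mu-(\beta+6)\eta$. The case $b-a<T$ is absorbed in $K$.

Finally, consider the situation of Theorem 1.2(iii). The averages over $z$ are then continuous functions on the torus, and $g$ is continuous almost everywhere. So $G^\pm$ are Riemann integrable. ∎

### 3.2 Proof of Theorem 1.1

By Lemmas 2.2 and 3.1, only the continuity remains to be proved. Apply (3.2) to $f(s)=\theta s$ with $|\theta|\le\delta$. This is the flat interface with direction $e'=(1,\theta)/\sqrt{1+\theta^2}$. Take $a=0$, take expectations, divide by $b$, and let $b\to\infty$. We get
$$\big|\sqrt{1+\theta^2}\,\mu_{12}(e')-\mu_{12}(e)\big|\le\eta .$$
Since $\eta$ is arbitrary, $\mu_{12}$ is continuous at $e$. ∎

## 4 Averages along the interfaces

For an observable $g$, we study the property
$$\int_Ig(\tau_{x/\varepsilon}\omega)\,d\mathcal H^1(x)\longrightarrow\mathcal H^1(I)\,\mathbb Eg\qquad\text{for every compact arc }I\subset\Gamma.\tag{4.1}$$
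Since $g$ is bounded, (4.1) is weak-$*$ convergence in $L^\infty(\Gamma)$. It can therefore be tested on countably many arcs or functions.

We use the following result from harmonic analysis. Let $I$ be a compact $C^\infty$ arc with nonzero curvature, none of whose tangent lines contains the origin. Let $\chi\ge0$ be smooth and compactly supported in the interior of $I$, with integral one. Put
$$A_Rh(y):=\int_Ih(y+Rx)\chi(x)\,d\mathcal H^1(x).$$

**Theorem 4.1 (Circular maximal estimates [9, 20, 23]).** *There are $C,\theta>0$ such that, for Schwartz functions $h$,*
$$\big\|\sup_{R>0}|A_Rh|\big\|_{L^4}\le C\|h\|_{L^4}.\tag{4.2}$$
*If $\lambda\ge1$ and $\hat h$ is supported in $\{\lambda\le|\zeta|\le4\lambda\}$, then*
$$\big\|\sup_{1\le R\le2}|A_Rh|\big\|_{L^4}\le C\lambda^{-\theta}\|h\|_{L^4}.\tag{4.3}$$

Inequality (4.2) is Bourgain's theorem, and (4.3) is the frequency-localized estimate from which it is deduced. For general arcs, see the proofs by local smoothing in [20, 23].

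For circles, part (i) of the next proposition is due to Lacey [18]. The proof uses Calderón's transference principle [10].

**Proposition 4.2.** *Let $g$ be an observable.*

*(i) Under (C), (4.1) holds almost surely.*

*(ii) Under (E), or if the action is mixing, (4.1) holds in $L^2(\mathbb P)$.*

*(iii) Under (E), if $\mathcal X$ is the quotient of $\mathbb R^2$ by a lattice and $g$ is Riemann integrable, then (4.1) holds for every $\omega$.*

*Proof.* We may assume $\mathbb Eg=0$. Let $\varrho$ be the spectral measure of $g$ on $\mathbb R^2$. By ergodicity, $\varrho(\{0\})=0$.

(i) On a smooth arc with nonzero curvature, at most countably many points have a tangent line through the origin. So countably many functions $\chi$ as above span a dense subspace of $L^1(\Gamma)$. Fix one of them, and set
$$\mathcal A_Rg(\omega):=\int_Ig(\tau_{Rx}\omega)\chi(x)\,d\mathcal H^1(x).$$
We must show that $\mathcal A_Rg\to0$ almost surely.

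Inequality (4.2) extends to nonnegative lower semicontinuous functions by monotone convergence. It then extends to Borel functions by taking lower semicontinuous majorants. Apply it to $h(y)=\mathbf 1_{|y|\le N}\,g(\tau_y\omega)$. If $R\le R_1$, $|y|\le N/2$ and $N$ is large, then $A_Rh(y)=\mathcal A_Rg(\tau_y\omega)$. Take expectations of the fourth powers, divide by $N^2$, and let $R_1\to\infty$. This gives, for every observable $g$,
$$\big\|\sup_{R>0}|\mathcal A_Rg|\big\|_{L^4(\mathbb P)}\le C\|g\|_{L^4(\mathbb P)}.\tag{4.4}$$

Next let $\psi$ be real and even, with $\hat\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Put $g_\psi:=\int\psi(y)\,g\circ\tau_y\,dy$. Rescaling (4.3) and summing over dyadic ranges of $R$ gives, for large $R_0$,
$$\big\|\sup_{R\ge R_0}|A_R(\psi*h)|\big\|_{L^4}\le C_\psi R_0^{-\theta}\|h\|_{L^4}.$$
The same transference applies. Indeed, for $|y|\le3N/4$, the difference between $\psi*h(y)$ and $g_\psi(\tau_y\omega)$ tends to zero uniformly as $N\to\infty$. Hence $\mathcal A_Rg_\psi\to0$ almost surely. With (4.4), we obtain
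$$\big\|\limsup_{R\to\infty}|\mathcal A_Rg|\big\|_{L^4(\mathbb P)}\le C\|g-g_\psi\|_{L^4(\mathbb P)}.$$

Take $\hat\psi(\zeta)=\phi(\zeta/k)-\phi(k\zeta)$, where $\phi\in C_c^\infty$ is real, even and equal to $1$ near $0$. As $k\to\infty$, $g_\psi\to g$ in $L^2(\mathbb P)$ by the spectral theorem, and $g_\psi$ stays uniformly bounded. So the right-hand side tends to zero.

(ii) The squared $L^2$ norm of the integral in (4.1) is
$$\int\Big|\int_Ie^{\mathrm i\zeta\cdot x/\varepsilon}\,d\mathcal H^1(x)\Big|^2d\varrho(\zeta).$$
Under (E), it tends to zero by dominated convergence.

Without (E), the inner integral still tends to zero unless $\zeta$ is normal to $I$ on a set of positive length. Such $\zeta$ lie on countably many lines through the origin. If the action is mixing, every flow $\tau_{te}$ is ergodic, so $\varrho$ gives no mass to these lines.

(iii) Condition (E) is (4.1) for the characters of the torus. The conclusion is Weyl's criterion. ∎

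## 5 Proof of the convergence results

### 5.1 Proof of Theorem 1.2

**Step 1: A countable family of observables.**
Apply Proposition 3.2 to each ordered pair of media, each $\eta=1/k$ and each direction $e$. We may take $\delta\le\eta$. For a given pair and a given $k$, finitely many of the arcs of angular radius $\delta/2$ around the directions $e$ cover the unit circle. Keep only the corresponding observables $G^\pm$. This gives a countable family $\mathcal G$.

In Steps 2 and 3 we fix $\omega$ satisfying (2.1), and a sequence $\varepsilon\to0$ along which (4.1) holds for all $g\in\mathcal G$. We show that $d^\varepsilon\to\bar d$ along this sequence. The functions $d^\varepsilon$ are equi-Lipschitz, so it is enough to identify any locally uniform limit $d$ of a subsequence.

**Step 2: The infinitesimal cost.**
We claim that, for every admissible pair,
$$\lim_{h\downarrow0}\frac{d(x,x+hv)}h=\bar\sigma(x,v).\tag{5.1}$$
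For $x\in\Omega_i$, this follows from locality and (2.1).

Let $x$ be regular, let $v$ be a unit tangent vector, and let $\eta=1/k$. Choose one of the selected directions $e$ within angle $\delta/2$ of $v$. Near $x$, the interface is the graph over $\mathbb Re$ of a function $f$ with $|f'|\le\delta$. Extend $f$ to $\mathbb R$ with the same bound, and write $x=Y(a)$.

Apply (3.2) to the function $s\mapsto f(\varepsilon s)/\varepsilon$ and multiply by $\varepsilon$. By locality and (4.1), for all small $h$,
$$|d(Y(a),Y(a+h))-h\,\mu_{ij}(e)|\le\eta h .$$
Moreover $|Y(a+h)-x-hv|\le2\eta h$. Letting $k\to\infty$ and using the continuity of $\mu_{ij}$ proves (5.1).

**Step 3: Identification of the limit.**
Let $\xi$ be a Lipschitz curve starting at $x$. By the triangle inequality and (5.1), the Lipschitz function $t\mapsto d(x,\xi(t))$ has derivative at most $\bar\sigma(\xi,\dot\xi)$ almost everywhere. Hence $d\le\bar d$.

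Conversely, parametrize minimizers for $d^\varepsilon(x,x')$ on $[0,1]$ with constant speed. A subsequence converges uniformly to a Lipschitz curve $\xi$, which satisfies
$$d(x,\xi(t'))=d(x,\xi(t))+d(\xi(t),\xi(t'))\qquad\text{for }t\le t'.$$
For this curve the derivative equals $\bar\sigma(\xi,\dot\xi)$ almost everywhere. Hence $d\ge\bar d$.

**Step 4: Conclusion.**
Part (i) now follows from Proposition 4.2(i).

For (ii), take any sequence $\varepsilon\to0$. By Proposition 4.2(ii) and a diagonal argument, it has a subsequence along which (4.1) holds almost surely for all $g\in\mathcal G$. This proves convergence in probability.

For (iii), property (2.1) is invariant under the action, which is transitive. So it holds for every $\omega$, and Proposition 4.2(iii) applies.

Finally, both $d^\varepsilon$ and $\bar d$ are realized by curves. For either one, a point at distance at most $r+\eta$ from $x$ lies within Euclidean distance $\eta/\alpha$ of a point at distance at most $r$ from $x$. So the sets in (1.1) converge locally uniformly in the Hausdorff metric, and $v^\varepsilon$ converges. ∎

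### 5.2 Proof of Corollary 1.3

Let $\sigma^\varepsilon_\lambda$ and $d_\lambda^\varepsilon$ be the integrand and the distance of the media $\Phi_{i,\lambda}$. As above, it suffices to work with a typical $\omega$ and a sequence along which $d_\lambda^\varepsilon\to\bar d_\lambda$ for all rational $\lambda$. By convex duality,
$$\sigma_\lambda^\varepsilon(x,v)=\min_{\theta>0}\theta\big(L^\varepsilon(x,v/\theta)+\lambda\big)\qquad\text{for }\lambda>c(x),\ v\ne0.\tag{5.2}$$

We have $|u^\varepsilon(t,\cdot)-\varphi|\le Ct$. Dynamic programming then gives a uniform Lipschitz bound in $t$, and motion at unit speed gives one in $x$. Let $u$ be a locally uniform limit of a subsequence.

**Step 1: $u\ge\bar u$.**
Almost minimizers for $u^\varepsilon(t,x)$ are bounded in $W^{1,q/(q-1)}$. So a subsequence converges uniformly to an absolutely continuous curve $\xi$. By dynamic programming, their cost on $[s,s+h]$ tends to $j(s+h)-j(s)$, where $j(s):=u(s,\xi(s))$.

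For rational $\lambda>c(\xi(s))$ and small $h$, (5.2) gives
$$j(s+h)-j(s)\ge\bar d_\lambda(\xi(s),\xi(s+h))-\lambda h.$$
By (5.1), $j'\ge\bar L(\xi,\dot\xi)$ almost everywhere. Integration gives $u\ge\bar u$.

**Step 2: $u\le\bar u$.**
Fix $t>0$ and an admissible pair $(x,v)$. Let $W$ be any locally uniform limit, as $h\downarrow0$, of
$$(s,r)\mapsto\frac{u(t+hs,x+hrv)-u(t,x)}h .$$
It is enough to prove $W(1,1)\le\bar L(x,v)$, because this inequality can then be integrated along any absolutely continuous curve.

Let $\eta>0$. By the ergodic theorem, every nonempty open subset of $\Omega_i$ contains, for small $\varepsilon$, a point where $H_i(\cdot,0)>c_i-\eta$. Since $H_i$ is minimal at $0$, waiting at such a point costs less than $-c_i+\eta$ per unit time. Hence $W_s\le-c(x)$.

Next let $\lambda>c(x)$ be rational and let $r<r'$. Take a minimizer for $d^\varepsilon_\lambda(x+hrv,x+hr'v)$ and reparametrize it by a measurable minimizer $\theta$ in (5.2). Since $L^\varepsilon+\lambda\ge\lambda-c(x)$ near $x$, its duration is at most $C_\lambda h(r'-r)$. Let $\varepsilon\to0$ and then $h\to0$. For each $s$, we find $\vartheta\in[0,C_\lambda(r'-r)]$ such that
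$$W(s+\vartheta,r')-W(s,r)+\lambda\vartheta\le(r'-r)\,\bar\sigma_\lambda(x,v).$$

At a point where $W$ is differentiable, take $\lambda>-W_s$ and let $r'\downarrow r$. This gives $W_r\le\bar\sigma_\lambda(x,v)\le\bar L(x,v)+\lambda$. Letting $\lambda\downarrow-W_s$, we get $W_s+W_r\le\bar L(x,v)$ almost everywhere. Since $W$ is Lipschitz, $W(1,1)\le\bar L(x,v)$. ∎

## 6 Proof of Theorem 1.4

All the examples use the velocity sets
$$\Phi_\pm[b]:=\operatorname{co}\Big(\overline B(0,1)\cup\{b(e_1\pm e_2),\,-b(e_1\pm e_2)\}\Big),\qquad0\le b\le4,$$
where $e_1,e_2$ are orthonormal. Their support functions are
$$H_\pm(p)=\max\{|p|,\ b\,|p_1\pm p_2|\}.$$
We can take $\alpha=1/6$ and $\beta=1$. The convex hull of $\Phi_+[b]\cup\Phi_-[b]$ contains the square $[-b,b]^2$ of the $(e_1,e_2)$-plane.

### 6.1 The planar examples

The following lemma is a converse to Proposition 3.2: linear averages are themselves minimal times.

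**Lemma 6.1.** *Let $x_0$ be a regular point, with unit tangent $e_1$. Write $\Gamma$ near $x_0$ as $Y(s)=(s,f(s))$, with $|f'|\le1/4$. Let $g$ be an observable with values in $[\frac14,\frac12]$, continuous along orbits. Put $\Phi_+[1/g]$ and $\Phi_-[1/g]$ on the two sides of $\Gamma$, and the unit disc in the other regions. If $a<a'$ and $Y(a),Y(a')$ are close enough to $x_0$, then*
$$d^\varepsilon(Y(a),Y(a'))=\int_a^{a'}g(\tau_{Y(s)/\varepsilon}\omega)\,ds .$$

*Proof.* On $\Gamma$, the velocity set is the square $[-1/g,1/g]^2$. So motion along $\Gamma$ costs $g\,|dx_1|$, which gives the upper bound.

In the region of $\Phi_\pm$, the function $\psi=\frac12\big(x_1\mp(x_2-f(x_1))\big)$ satisfies $H_\pm(D\psi)\le1$. Hence an excursion from $Y(s)$ to $Y(s')$ costs at least $|s'-s|/2$.

Let $P$ be a primitive of $s\mapsto g(\tau_{Y(s)/\varepsilon}\omega)$. It is $\frac12$-Lipschitz. Along a minimizer $\xi$, split the increment of $P(\xi_1)$ between the contact set and the excursions. Each part is at most the corresponding cost, which gives the lower bound. ∎

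**Proof of (i).** Let $\zeta\ne0$. Take $\mathcal X=\mathbb R/2\pi\mathbb Z$, $\tau_y\omega=\omega+\zeta\cdot y$ and $g=\frac38+\frac18\cos\omega$. The variance of the minimal time in Lemma 6.1 is
$$\frac1{128}\Big|\int_a^{a'}e^{\mathrm i\zeta\cdot Y(s)/\varepsilon}\,ds\Big|^2 .$$
Suppose that all these media have deterministic limits in probability. Then $e^{\mathrm i\zeta\cdot x/\varepsilon}$ tends weakly-$*$ to zero near every regular point, for every $\zeta\neq0$. This implies (E). ∎

**Proof of (ii).** The mechanism is the failure of pointwise convergence for moving averages [8]. Rare long segments were used in another homogenization counterexample by Ziliotto [25].

Choose a short subsegment $S$ to which Lemma 6.1 applies. After a rotation, $S\subset[-A,A]\times\{h\}$ with $h>0$. For each $k\ge1$, independently, place horizontal segments of half-length $(2A+1)2^k$ centered at the points of a Poisson process of intensity $4^{-k}$. Let $\mathcal N$ be their union, and set
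$$g:=\tfrac14+\tfrac14\min\{1,\operatorname{dist}(0,\mathcal N)\}.$$
The action is mixing. Since $\sum_k2^k4^{-k}<\infty$, we have $\mathbb Eg>\frac14$.

The rectangle $[-2^k,2^k]\times[2^kh,2^{k+1}h]$ contains a center $y$ of generation $k$ with probability $1-e^{-2h}$. These events are independent, so almost surely infinitely many occur. For such a center and $\varepsilon=h/y_2$, we have $S/\varepsilon\subset\mathcal N$. The travel time along $S$ is then $|S|/4$.

On the other hand, by Proposition 4.2(ii), this time tends almost surely to $|S|\,\mathbb Eg>|S|/4$ along some deterministic sequence. ∎

### 6.2 The ball in dimension $n\ge4$

We scatter thin circular arcs at widely separated scales. They form a fast lane on a sphere with the matching radius, and they are of little use on a much larger sphere.

Put $\gamma(\vartheta):=\sin\vartheta\,e_1+\cos\vartheta\,e_2$. For a large number $L$, set
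$$\ell:=L^{2/3},\qquad\lambda:=\ell^{2-n}\log L .$$
Take a Poisson process of intensity $\lambda\,dy\,d\vartheta$ on $\mathbb R^n\times[-\frac1{10},\frac1{10}]$. To each of its points attach the arc
$$c(s)=y+L\big(\gamma(\vartheta+s/L)-\gamma(\vartheta)\big),\qquad0\le s\le\ell .$$
Do this independently for $L=L_1,L_2,\dots$, and let $\mathcal N$ be the union of all the arcs. Define $b(y)$ as a Lipschitz function of $\operatorname{dist}(y,\mathcal N)$ with values in $[0,4]$. It equals $4$ when this distance is at most $\frac12$, and $0$ when it is at least $1$.

We put $\Phi_+[b]$ in the ball and $\Phi_-[b]$ outside. These media are functions of a marked Poisson process, so they are mixing. Let $a=1/100$, $x=\gamma(0)$ and $x'=\gamma(a)$.

The scales $L_1\ll R_1\ll L_2\ll R_2\ll\cdots$ are chosen successively, each one large in terms of the previous ones. Constants $C$ depend only on $n$. We work at the microscopic scale, where the sphere has radius $R=1/\varepsilon$.

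**Step 1: The radius $R=L=L_k$.**
Fix a small $\eta>0$. Cut the arc $L\gamma([0,a])$ into slots of length $\ell$, with one shorter remainder. Consider a slot starting at a point $P$. For $y$ near $P$, write $y=r\gamma(\phi)+y''$ with $y''\perp e_1,e_2$. Say that $(y,\vartheta)$ *fits* the slot if
$$|y-P|\le\eta\ell,\qquad\big||y|-L\big|\le\tfrac18,\qquad|\vartheta-\phi|\le\tfrac1{8\ell}.$$
The expected number of fitting points is at least $C^{-1}\lambda(\eta\ell)^{n-1}/\ell=C^{-1}\eta^{n-1}\log L$. So a fitting point exists with probability tending to one.

For a fitting point, $r=L+O(\ell^2/L)$. Hence, for $0\le s\le\ell$,
$$\big|c(s)-r\gamma(\phi+s/r)-y''\big|\le\tfrac18+O(\ell^4/L^3)\le\tfrac14 .$$
Project the arc $r\gamma(\phi+s/r)+y''$ radially onto the sphere. The projection is parallel to the $(e_1,e_2)$-plane and lies within $\frac12$ of $\mathcal N$. It can therefore be followed at speed $4$. Its endpoints are within $C\eta\ell$ of those of the slot.

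So the slot can be crossed in time $(\frac14+C\eta)\ell$ when a fitting point exists, and in time $\ell$ in any case. Since $\eta$ is arbitrary,
$$\limsup_{k\to\infty}\mathbb E\,d^{1/L_k}(x,x')\le a/4.\tag{6.1}$$

**Step 2: Traces of the arcs on the sphere of radius $R=R_k$.**
Since $\lambda\ell\to0$ as $L\to\infty$, we can choose each $L_{k+1}$ so that generation $k+1$ meets $B(0,2R_k)$ with probability at most $2^{-k}$. Outside an event of probability $2^{1-k}$, only the generations $j\le k$ matter. A minimizer from $Rx$ to $Rx'$ has length at most $6aR$, so it stays within $R/10$ of $Re_2$.

Fix $L=L_j$ with $j\le k$. Consider an arc that comes within distance $1$ of this part of the sphere. Put $\rho(s):=|c(s)|-R$ and $\nu:=c/|c|$. For $R_k$ large,
$$\rho'=\nu\cdot\gamma'(\vartheta+s/L),\qquad\rho''=-\frac{\nu\cdot\gamma(\vartheta+s/L)}L+O(1/R)\le-\frac1{2L}.$$
Split the arc into the part where $\rho$ increases and the part where it decreases. On each part, $\{|\rho|\le1\}$ is empty or is an interval of length at most $C\sqrt L$.

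Call the unit neighborhood of the image of such an interval a *trace*. Its *class* is the least $r\in\{1,2,4,\dots\}$ which bounds the length of the interval. For a fixed generation, class and type of monotonicity, the initial points of these images form a Poisson process.

The expected number of these points in a cube of side $N\ge r$ is at most
$$C\lambda\ell\,r^{-2}N^{n-1}.\tag{6.2}$$
To see this, let $r\ge2$. On the interval, $\rho$ is monotone and varies by at most $2$. So $|\rho'|\le8/r$ on a set of length at least $r/4$.

For fixed $s$, use $c(s)$ as the variable in place of $y$. This point lies within $1$ of the sphere and within $r$ of the cube, hence in a set of volume at most $CN^{n-1}$. Given $c(s)$, we have $\partial_\vartheta\rho'\le-\frac12$. So the bound on $\rho'$ confines $\vartheta$ to a set of measure at most $C/r$. Integrating over $s\in[0,\ell]$ and dividing by $r/4$ gives (6.2).

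For $r=1$, extend the arc by one unit at each end and use only the condition $|\rho|\le2$, which holds on an interval of length at least $1$.

**Step 3: A minimizer meets few traces.**
We use the lattice animal argument, as in [11]. Choose $N$ such that $\lambda\ell r^{-2}N^{n-1}=1$. Then
$$\Big(\frac rN\Big)^{n-1}=\Big(\frac r\ell\Big)^{n-3}\log L\le CL^{-1/6}\log L.\tag{6.3}$$
This uses $n\ge4$. In particular $N\ge r$ if $L_1$ is large.

Tile $\mathbb R^n$ by cubes of side $N$. Take a curve of length at most $R$ starting at $Rx$. The initial points of the traces that it meets lie in a connected union of at most $CR/N$ cubes containing $Rx$. There are at most $e^{CR/N}$ such unions. By (6.2), each contains a Poisson number of initial points, with mean at most $CR/N$.

Apply the exponential Markov inequality, with a larger constant $C$. Outside an event of probability $e^{-R/N}$, every such curve meets at most $CR/N$ of these traces. For $j\le k$ there are finitely many generations, classes and types. If $R_k$ is large enough, all these bounds hold together with probability at least $1-2^{-k}$.

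By Lemma 2.1(a), a minimizer has length at most $Cr$ inside a trace of class $r$. Sum over the dyadic classes, using (6.3), and then over the generations. The total length of a minimizer inside traces is at most
$$CR\sum_j\big(L_j^{-1/6}\log L_j\big)^{1/(n-1)}.$$
This is at most $aR/10$ if the $L_j$ are chosen large enough.

**Step 4: Conclusion.**
Let $\psi(y):=\frac12\big(y_1+\big||y|-R\big|\big)$. Within $R/10$ of $Re_2$, we have $H_+(D\psi)\le1$ inside the sphere and $H_-(D\psi)\le1$ outside it, whatever the value of $b\in[0,4]$.

For almost every time at which a curve $\xi$ is on the sphere, $\frac d{dt}\psi(\xi)\le|\dot\xi|/2$. At points of the sphere outside the traces, $b=0$ and the cost density is $|\dot\xi|$. So the cost of a minimizer is at least the increment of $\psi$, minus half of its length inside traces. Therefore, with probability tending to one,
$$d^{1/R_k}(x,x')\ge\frac{\sin a}2-\frac a{20}\ge\frac{2a}5 .$$
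Together with (6.1), this shows that $\mathbb E\,d^\varepsilon(x,x')$ has no limit. The random variables $d^\varepsilon(x,x')$ are uniformly bounded, so they do not converge in law. ∎
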